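# Near-Minimax Learning & Clustering of General Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixtures of $K$ Gaussians in $\mathbb R^p$ with arbitrary unknown weights, means and covariances. Call a component *resolved* if its overlap with the rest of the mixture is below a small universal constant. We prove that, among mixtures of resolved components, the density determines the components in Hellinger distance, with a Lipschitz constant independent of $K$, $p$ and all parameters. Unresolved components add an error proportional to their total weight. As a result, $n$ unlabeled samples recover a resolved mixture with squared error $O(Kp^2\log n/n)$, which is optimal up to the logarithm even when labels are given. For every Gaussian mixture, with no separation assumption, the same estimator has expected clustering error $O(\mathcal R^*+Kp^2\log n/n)$, where $\mathcal R^*$ is the Bayes error. A constant factor on $\mathcal R^*$ is unavoidable: for large $K$ and Bayes error at most $30\%$, any method needs $e^{\Omega(K)}$ samples to bring its worst-case clustering error below $99\%$. The results are statistical, and the estimator is not computationally efficient.

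## 1 Introduction

We ask how much is lost when the labels are removed from a Gaussian classification problem. Li, Yi, Caramanis and Ravikumar [13] made this question precise by scoring a clustering rule against the latent label, so that it can be compared directly with the Bayes classifier. For two balanced isotropic Gaussians at constant separation, they showed that the two problems have the same rate up to logarithms. They left general Gaussian distributions open. We treat any number $K$ of components, with arbitrary weights and covariances.

With labels, about $Kp^2$ samples suffice to learn the model. Without labels, about as many suffice to learn the mixture *density* [1], but recovering the *components* can take $e^{\Omega(K)}$ samples [14]. Known ways around this barrier in high dimension require the separation between components to grow with $K$.

We show that a condition independent of $K$ is enough. It suffices that some classifier has precision and recall above a universal constant on every class. Among such mixtures, the distance between two labeled distributions is at most a universal constant times the distance between their unlabeled densities (Theorem 3). Unlabeled samples then attain the labeled minimax rate up to a logarithm (Theorems 1 and 2).

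For clustering, we obtain a bound that holds for all Gaussian mixtures:
$$\mathbb E[\mathcal R(\hat{\mathsf C})]\le C\Big(\mathcal R^*+\frac{Kp^2\log n}{n}\Big),$$
with $C$ universal (Theorem 6). For large $p$, the second term is necessary up to logarithms (Theorem 4). For large $K$ and subexponentially many samples, $C$ cannot be smaller than $10/3$, and at Bayes error $0.3$ clustering can fail completely (Theorem 5). So the transition from nearly linear to exponential sample complexity in $K$ occurs between two constant values of the Bayes error.

The main difficulty is that one component of a mixture might be shared among very many components of another mixture with almost the same density, while resembling none of them. Pairwise comparisons exclude this only at a cost polynomial in $K$. We exclude it at constant cost by restricting all the log-likelihood ratios to a single random ellipse (Lemma 1).

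**Related Work** For balanced spherical mixtures, Regev and Vijayaraghavan [18] showed that mean separation of order $\sqrt{\log K}$ allows parameter estimation from polynomially many samples, and is necessary for this in high dimension. Kwon and Caramanis [12] obtained nearly optimal sample sizes at this separation for small target error. Qiao et al. [17] treat low dimensions.

For general covariances, the closest result we know is due to Diakonikolas, Kane and Stewart [8]. They recover the components from polynomially many samples when all pairwise overlaps are polynomially small in $K$ and in the target accuracy. We allow constant overlap and obtain a nearly optimal sample size. Other bounds on parameters in terms of densities have constants or exponents that depend on $K$ or on the mixture [3, 10, 15].

Sharp misclustering exponents are known as the signal-to-noise ratio diverges, for anisotropic mixtures [7] and for isotropic mixtures with growing $K$ [6]. Azizyan, Singh and Wasserman [2] study a different loss, the disagreement with the Bayes rule.

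We borrow several tools. The random ellipse is the rotation used in the Maurey–Pisier proof of Gaussian concentration [16]. Diagonal dominance was used for spherical mixtures in [18]. Our density estimator combines the compression idea of [1] with the tests of [4].

## 2 Problem Setup

Throughout, $c$, $C$ and the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ are universal.

### 2.1 Classification

Let $\mathcal G_{K,p}$ be the set of laws $P$ of $(X,Y)\in\mathbb R^p\times[K]$ with
$$\Pr[Y=i]=\pi_i\ge0,\qquad X\mid Y=i\ \sim\ \mathcal N(\mu_i,\Sigma_i),\qquad \Sigma_i\succ0 .$$
We write $f_i=\pi_i\,\mathcal N(\mu_i,\Sigma_i)$ for the weighted component densities and $f=\sum_if_i$ for the density of $X$. For a second mixture $Q$ we write $\pi_j'$, $g_j$ and $g$. The Bayes classifier $\mathsf C_P(x)=\arg\max_if_i(x)$ has error $\mathcal R^*=1-\int\max_if_i$.

### 2.2 Clustering

A clustering rule is a map $\mathsf C:\mathbb R^p\to[K]$, trained on $n$ independent copies of $X$. Extending the definition of [13] to $K$ classes, its error is
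$$\mathcal R(\mathsf C)=\min_\sigma\Pr[\sigma(\mathsf C(X))\ne Y],$$
where $\sigma$ ranges over permutations of $[K]$.

### 2.3 Excess risk and component error

The excess risk is $\mathcal E(\mathsf C)=\mathcal R(\mathsf C)-\mathcal R^*$. For nonnegative functions, let $h^2(u,v)=\int(\sqrt u-\sqrt v)^2$. The component error is
$$d^2(P,Q)=\min_\sigma\sum_ih^2(f_i,g_{\sigma(i)}).$$
Thus $d$ is the Hellinger distance between the labeled laws, up to relabeling. It satisfies $h(f,g)\le d(P,Q)$ and $\min_\sigma\sum_i\|f_i-g_{\sigma(i)}\|_1\le2d(P,Q)$.

It also controls clustering. Under $P$,
$$\sqrt{\mathcal R(\mathsf C_Q)}\le\sqrt{\mathcal R^*}+2\,d(P,Q).\tag{1}$$
To see this, relabel $Q$ optimally. Minkowski's inequality gives $|\sqrt{P(E)}-\sqrt{Q(E)}|\le d(P,Q)$ for every event $E$. Apply this to $\{\mathsf C_Q\neq Y\}$ and $\{\mathsf C_P\ne Y\}$, and use $Q(\mathsf C_Q\ne Y)\le Q(\mathsf C_P\ne Y)$.

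### 2.4 Assumptions

We impose no bounds on the weights, means or condition numbers. Our results depend on the mixture through the following quantity. For $\pi_i>0$, the *overlap* of component $i$ is
$$\omega_i=\mathbb E\Big[1-\frac{f_i(X)}{f(X)}\ \Big|\ Y=i\Big].$$
The component is *resolved* if $\omega_i<\omega_0$, where $\omega_0>0$ is a small universal constant fixed in Appendix A.2. The *unresolved mass* is
$$b(P)=\sum_{i:\ \omega_i\ge\omega_0}\pi_i .$$

For any classifier $\mathsf C$,
$$\pi_i\omega_i\le\int\min\{f_i,f-f_i\}\le\Pr[Y=i,\mathsf C\ne i]+\Pr[Y\ne i,\mathsf C=i].\tag{2}$$
So a class is resolved whenever some classifier has high enough precision and recall on it. Summing (2) for the Bayes classifier gives, for every mixture,
$$b(P)\le2\mathcal R^*/\omega_0.\tag{3}$$

## 3 Bounds for Learning the Components

### 3.1 Lower Bound

**Theorem 1** (Component error lower bound). *Let $K\ge3$, $p,n\ge1$ and $\beta\in[0,1]$. Every estimator $\hat P$ based on $n$ unlabeled samples satisfies*
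$$\sup_{P\in\mathcal G_{K,p}:\ b(P)\le\beta}\mathbb E\,d^2(P,\hat P)\gtrsim\min\Big\{1,\ \beta+\frac{Kp^2}n\Big\}.$$
*For $\beta=0$, the same holds with labeled samples.*

The first term comes from splitting a component in two. The second comes from Assouad's lemma.

### 3.2 Upper Bound

The estimator has two steps. First compute the density estimate $\tilde f$ of Proposition 1 below. Then let $\hat P$ minimize
$$h^2(\tilde f,g)+b(Q)\tag{4}$$
over $Q\in\mathcal G_{K,p}$, to within $1/n$. Among mixtures that fit the density, this prefers those with resolved components.

**Theorem 2** (Component error upper bound). *For all $K,p\ge1$, $n\ge2$ and $P\in\mathcal G_{K,p}$,*
$$\mathbb E\,d^2(P,\hat P)\lesssim b(P)+\frac{Kp^2\log n}{n}.$$

This matches Theorem 1 up to the logarithm. When $b(P)=0$, it shows that $\tilde O(Kp^2/\epsilon^2)$ unlabeled samples recover the weighted components to expected total $L^1$ error $\epsilon$.

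Theorem 2 rests on the following inequality, which is our main result.

**Theorem 3** (The density determines the components). *There are universal constants $\omega_0>0$ and $C$ such that, for all $K,p$ and all $P,Q\in\mathcal G_{K,p}$,*
$$d^2(P,Q)\le C\big(h^2(f,g)+b(P)+b(Q)\big).$$
*In particular, $d(P,Q)\asymp h(f,g)$ when all components of $P$ and $Q$ are resolved.*

The key step says that a Gaussian cannot be imitated piece by piece by many other Gaussians, each dominant on its own piece. In the application, the $q_j$ below are log-likelihood ratios.

**Lemma 1** (No piecewise imitation). *Let $\Lambda=5(20\pi)^4$ and $0<\tau<1/\Lambda$. Let $\gamma$ be a Gaussian measure on $\mathbb R^p$ and let $q_1,\dots,q_N$ be polynomials of degree at most two. Put*
$$G_j=\{x:\ |q_j(x)|\le\tau\ \text{ and }\ q_l(x)\le-1\text{ for all }l\ne j\}.$$
*If $\gamma(\bigcup_jG_j)\ge7/8$, then $\gamma(G_j)\ge1/2$ for some $j$.*

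We outline the proof of Theorem 3. Pair $f_i$ with $g_j$ when their ratio is close to one on half the mass of either. The discrepancy within a pair is a function of a quadratic polynomial. By hypercontractivity, almost all of it lies in the region where that pair dominates both mixtures, so different pairs can hardly cancel in $f-g$. Lemma 1 shows that unpaired components cannot cancel either. The remaining interactions are a small multiple of the total discrepancy and can be absorbed.

The other ingredient is a Hellinger form of the density estimation bound of [1]. We include a short proof.

**Proposition 1** (Density estimation). *For $n\ge2$, there is a density estimator $\tilde f$ with $\mathbb E\,h^2(f,\tilde f)\lesssim Kp^2\log n/n$ for all $P\in\mathcal G_{K,p}$.*

## 4 Bounds for Gaussian Clustering

### 4.1 Lower Bounds

The first bound shows that about $Kp^2$ samples are needed even when the Bayes error is very small.

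**Theorem 4** (Clustering error lower bound). *Let $K\ge3$, $L\ge C$ and $p\ge CL^2$, and put*
$$w=\min\Big\{\frac12,\ \frac{cKp^2}{nL^3}\Big\}.$$
*For every rule $\hat{\mathsf C}$ trained on $n$ samples, labeled or not, there is $P\in\mathcal G_{K,p}$ with*
$$b(P)=0,\qquad\mathcal R^*\le we^{-L},\qquad\mathbb E[\mathcal R(\hat{\mathsf C})]\ge w/8 .$$

The second bound applies only to unlabeled samples.

**Theorem 5** (Impossibility of clustering). *For every $\epsilon>0$ there are $c_\epsilon>0$ and $K_\epsilon$ with the following property. Let $K\ge K_\epsilon$, $p\ge1$, $n\le e^{c_\epsilon K}$ and $0<r\le0.3$. For every rule $\hat{\mathsf C}$ trained on $n$ unlabeled samples, there is $P\in\mathcal G_{K,p}$ with*
$$\mathcal R^*\le r\qquad\text{and}\qquad\mathbb E[\mathcal R(\hat{\mathsf C})]\ge(1-\epsilon)\,\tfrac{10}{3}\,r .$$

At $r=0.3$, the Bayes classifier is right on at least $70\%$ of points, while the clustering rule is right on at most an $\epsilon$ fraction.

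The construction places a row of narrow, mostly distinguishable Gaussians under the standard normal density and fills the gaps with many light components. The resulting density is exponentially close to standard normal, so the sample does not reveal the spacing of the row. No single partition can serve many different spacings.

### 4.2 Upper Bound

We cluster with the Bayes classifier of the estimate, $\hat{\mathsf C}=\mathsf C_{\hat P}$.

**Theorem 6** (Clustering upper bound). *Let $K,p\ge1$, $n\ge2$ and $P\in\mathcal G_{K,p}$, and put $\delta_n=b(P)+Kp^2\log n/n$. Then*
$$\mathbb E[\mathcal E(\hat{\mathsf C})]\lesssim\sqrt{\mathcal R^*\delta_n}+\delta_n,\qquad\quad\mathbb E[\mathcal R(\hat{\mathsf C})]\lesssim\mathcal R^*+\frac{Kp^2\log n}n .$$

Indeed, squaring (1) gives $\mathcal E(\hat{\mathsf C})\le4d\sqrt{\mathcal R^*}+4d^2$ with $d=d(P,\hat P)$. Theorem 2 and Jensen's inequality give the first bound. The second follows from the first and (3).

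**Corollary 1** (Minimax clustering error). *Let $K\ge3$, $n\ge2$, $0<r\le1/2$ and $p\ge C\log^2(1/r)$. Then*
$$\min\Big\{1,\ r+\frac{Kp^2}{n\log^3(1/r)}\Big\}\ \lesssim\ \inf_{\hat{\mathsf C}}\ \sup_{P\in\mathcal G_{K,p}:\ \mathcal R^*\le r}\mathbb E[\mathcal R(\hat{\mathsf C})]\ \lesssim\ r+\frac{Kp^2\log n}n .$$

For the lower bound, use Theorem 4 with $L=\max\{C,\log(1/r)\}$, together with any mixture whose Bayes error equals $r$.

### 4.3 Comparison with Classification and with Separation Conditions

With labels, the proof of Proposition 1 applies directly to the law of $(X,Y)$. It gives squared Hellinger error $O(Kp^2\log n/n)$ for every mixture, with no term $b(P)$. So the mixtures of Theorem 5 can be classified almost optimally from $\tilde O(Kp^2)$ labeled samples. By Theorems 1 and 2, the minimax cost of removing the labels, measured in $d^2$, is the unresolved mass, up to constants and a logarithm.

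Being resolved is weaker than the usual separation conditions. For equal weights and identity covariances, (2) gives
$$\omega_i\le\sum_{j\ne i}e^{-\|\mu_i-\mu_j\|^2/8}.$$
Hence separation $C\sqrt{\log K}$ implies $b(P)=0$. Means placed on a line at a large constant spacing also give $b(P)=0$, although neighboring overlaps then do not decrease with $K$.

## 5 Conclusion

For Gaussian mixtures whose components have small constant overlap, learning the components is statistically no harder than learning the density, uniformly in $K$ and $p$. For arbitrary Gaussian mixtures, clustering comes within a universal factor of the Bayes error, up to an additive $O(Kp^2\log n/n)$.

Three questions remain open.

- Our $\omega_0$ is very small and we have not optimized it. Splitting a Gaussian into two equal copies shows that it cannot exceed $1/2$.
- For resolved mixtures with $K\ge3$, large $p$ and $n\ge Kp^2\log n$, our bounds place the minimax *excess* risk between orders $Kp^2/n$ and $\sqrt{Kp^2\log n/n}$. We do not determine its order.
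- The estimator uses exhaustive search. The statistical query lower bounds of [8] suggest that no efficient method matches it for general covariances.

# Detailed Proofs

## A Learning the Components

### A.1 Lower Bound

*Proof of Theorem 1.* Take $K$ components of equal weight, with covariances $I+\varepsilon B_i$. Here the $B_i$ are symmetric sign matrices and $\varepsilon=c\min\{1/p,\sqrt{K/n}\}$, so $\|\varepsilon B_i\|_F\le c$. Fix means so far apart that all components are resolved, and weighted components with different means are at squared Hellinger distance at least $1/K$.

For two Gaussians with a common mean and covariances in this range, the explicit formulas give $h^2\asymp\mathrm{KL}\asymp\|\Sigma-\Sigma'\|_F^2$. Hence, whichever permutation is used, two mixtures that differ in $H$ of the $Kp(p+1)/2$ signs satisfy $d^2\gtrsim\varepsilon^2H/K$. If they differ in one sign, the divergence between their labeled $n$-samples is $O(n\varepsilon^2/K)\le1/2$. Since $d$ satisfies the triangle inequality, Assouad's lemma [19] gives risk $\gtrsim\varepsilon^2p^2\asymp\min\{1,Kp^2/n\}$.

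For the other term, we may assume $0<\beta\le1/2$. Let $Q$ have two distant components of weights $\beta$ and $1-\beta$. Obtain $P$ by splitting the first into two equal copies. Then $f=g$, $b(Q)=0$ and $b(P)=\beta$. Every permutation pairs some nonzero component of $P$ with a zero component of $Q$, so $d^2(P,Q)\ge\beta/2$. Any estimator therefore has risk at least $\beta/8$ at $P$ or at $Q$. □

### A.2 Upper Bound

*Proof of Lemma 1.* We first prove a Remez-type inequality. Let $q$ be a trigonometric polynomial of degree at most two, and let $I\subseteq[0,2\pi]$ be an interval. Suppose $|q|\le\tau$ on a set $E\subseteq I$ with $|E|\ge|I|/4$.

Choose greedily five points $t_0,\dots,t_4\in E$ whose mutual distances modulo $2\pi$ are at least $|I|/40$. This is possible because four points exclude a set of measure at most $|I|/5$. Then $|e^{it_a}-e^{it_b}|\ge|I|/(20\pi)$ for $a\neq b$, while $|e^{it}-e^{it_a}|\le|I|$ for $t\in I$. The function $e^{2it}q(t)$ is a polynomial of degree at most four in $e^{it}$, so Lagrange interpolation gives
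$$\sup_I|q|\le\Lambda\tau<1.\tag{5}$$

Write $\gamma=\mathcal N(\mu,\Sigma)$ and $G=\bigcup_jG_j$. The sets $G_j$ are disjoint. For independent $Z_1,Z_2\sim\mathcal N(0,\Sigma)$, consider the ellipse
$$x(t)=\mu+Z_1\cos t+Z_2\sin t,\qquad t\in I_0=[0,2\pi].$$
Each $q_j(x(t))$ is a trigonometric polynomial of degree at most two.

*Claim: if $x(t)\in G$ on at least half of $I_0$, then the ellipse meets only one of the sets $G_j$.*

By repeatedly keeping the better half, we obtain intervals $I_0\supset I_1\supset\cdots$, each half as long as the previous one, with $x(t)\in G$ on at least half of each. Between a point of $G_j$ and a point of $G_l$ with $l\ne j$, the value of $q_j$ changes by at least $1-\tau$. There are finitely many $q_j$, so by uniform continuity $x(I_m)$ meets only one set $G_j$ when $m$ is large.

Now suppose that $x(I_m)$ meets only $G_j$, with $m\ge1$. Then $|q_j(x(t))|\le\tau$ on at least a quarter of $I_{m-1}$. By (5), $q_j(x(t))>-1$ throughout $I_{m-1}$. Hence $x(I_{m-1})$ meets no $G_l$ with $l\ne j$. Downward induction proves the claim.

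Every $x(t)$ has law $\gamma$. By Markov's inequality, the hypothesis of the claim fails with probability at most $1/4$. Each of $x(0)$ and $x(\pi/2)$ lies outside $G$ with probability at most $1/8$. So with probability at least $1/2$, these two points lie in the same $G_j$. They are independent, and therefore
$$\max_j\gamma(G_j)\ge\sum_j\gamma(G_j)^2\ge\tfrac12 .\qquad\square$$

We next use two standard facts about a polynomial $q\not\equiv0$ of degree at most two under a Gaussian measure $\gamma$. They are hypercontractivity [11] and the Carbery–Wright inequality [5]:
$$\|q\|_m\le(m-1)\|q\|_2\quad(m\ge2),\qquad\qquad\gamma(|q|\le t)\le C_0\sqrt{t/\|q\|_2}.\tag{6}$$
Here the norms are in $L^m(\gamma)$ and $C_0$ is universal. From now on, fix
$$\tau=\min\{1/(2\Lambda),\ 1/(16eC_0^2)\}.$$

**Lemma 2.** *Let $q$ have degree at most two and let $\gamma$ be a Gaussian measure.*

*(a) If $\gamma(|q|\le\tau)\ge1/2$, then $\int e^{2|q|}d\gamma\le2$.*

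*(b) If $\gamma(E)\le\eta\le1$, then $\int_E\tanh^2(q/2)\,d\gamma\lesssim\sqrt\eta\int\tanh^2(q/2)\,d\gamma$.*

*Proof.* (a) By (6), $\|q\|_2\le4C_0^2\tau\le1/(4e)$. Therefore
$$\int e^{2|q|}d\gamma\le1+\sum_{m\ge1}\frac{(2m\|q\|_2)^m}{m!}\le1+\sum_{m\ge1}2^{-m}=2.$$

(b) We have $\tanh^2(y/2)\asymp\min\{1,y^2\}$. The left side is at most
$$\min\{\eta,\sqrt\eta\,\|q\|_4^2\}\le9\sqrt\eta\,\min\{1,\|q\|_2^2\}.$$
By (6), $|q|\ge\|q\|_2/(4C_0^2)$ with probability at least $1/2$. So $\int\tanh^2(q/2)\,d\gamma\gtrsim\min\{1,\|q\|_2^2\}$. □

*Proof of Theorem 3.* Put
$$\theta=\tau/10,\qquad\kappa=\omega_0/\theta,\qquad\eta=5\kappa^{1/4}.$$
The constant $\omega_0$ is chosen at the end, and will be small enough that $\eta<1/2$. Ignore components of weight zero, and let $\gamma_i$ and $\gamma_j'$ be the normalized components of $P$ and $Q$. Define
$$A_i=\{f_i>(1-\theta)f\},\qquad B_j=\{g_j>(1-\theta)g\}.$$
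The sets $A_i$ are disjoint, and so are the sets $B_j$. For resolved components, Markov's inequality gives
$$\gamma_i(A_i^c)\le\kappa,\qquad\gamma_j'(B_j^c)\le\kappa.\tag{7}$$

**Step 1: pairing.** Let $q_{ij}=\log(g_j/f_i)$, a polynomial of degree at most two. Call $i$ and $j$ *paired* if both are resolved and $\{|q_{ij}|\le\tau\}$ has measure at least $1/2$ under $\gamma_i$ or under $\gamma_j'$. We claim that, for such a pair, $W=A_i\cap B_j$ satisfies
$$\gamma_i(W^c)\le\eta,\qquad\gamma'_j(W^c)\le\eta.\tag{8}$$

By symmetry, assume that the condition holds under $\gamma_i$, and write $q=q_{ij}$. Lemma 2(a) gives $\int e^{2|q|}d\gamma_i\le2$. Hence $\pi_j'/\pi_i=\int e^qd\gamma_i$ lies in $[1/2,2]$. By Cauchy–Schwarz and (7),
$$\int_{B_j^c}f_i\le\Big(\int e^{-q}f_i\Big)^{1/2}\Big(\int_{B_j^c}g_j\Big)^{1/2}\le2\sqrt\kappa\,\pi_i .$$
So $\gamma_i(W^c)\le3\sqrt\kappa$. A second application gives
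$$\int_{W^c}g_j=\pi_i\int_{W^c}e^qd\gamma_i\le\pi_i(6\sqrt\kappa)^{1/2}\le\eta\,\pi_j'.$$
This proves (8). Two disjoint sets cannot both have measure above $1/2$, so each component has at most one partner.

**Step 2: the total discrepancy.** We group all components into triples $(u_k,v_k,W_k)$ as follows.

| Type | $u_k$ | $v_k$ | $W_k$ |
|---|---|---|---|
| pair $(i,j)$ | $f_i$ | $g_j$ | $A_i\cap B_j$ |
| resolved, unpaired $i$ | $f_i$ | $0$ | $A_i$ |
| resolved, unpaired $j$ | $0$ | $g_j$ | $B_j$ |
| unresolved $i$ | $f_i$ | $0$ | $\varnothing$ |
| unresolved $j$ | $0$ | $g_j$ | $\varnothing$ |

Thus $\sum_ku_k=f$ and $\sum_kv_k=g$. Define
$$D_k=\frac{(u_k-v_k)^2}{u_k+v_k},\qquad T=\sum_k\int D_k,\qquad\xi=\sum_kD_k\mathbf 1_{W_k^c},\qquad\zeta=\frac{(f-g)^2}{f+g}+\xi .$$
Extend the pairing to a permutation in any way. A pair contributes at most $\int D_k$ to $d^2$, and any other couple $(i,j)$ contributes at most $\pi_i+\pi_j'$. So $d^2(P,Q)\le T$.

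For a pair, $D_k=\tanh^2(q_{ij}/2)\,(f_i+g_j)$. Lemma 2(b) and (8) then give $\int_{W_k^c}D_k\lesssim\sqrt\eta\int D_k$. The same bound holds for resolved unpaired components, by (7). Writing $\bar b=b(P)+b(Q)$, we obtain
$$\int\zeta\le2h^2(f,g)+\bar b+C_1\sqrt\eta\;T,\tag{9}$$
where $C_1$ does not depend on $\omega_0$. Also, at each point $x$, Cauchy–Schwarz gives
$$\sum_{k:\ x\notin W_k}|u_k-v_k|\le\sqrt{(f+g)\,\xi}.\tag{10}$$

**Step 3: paired components.** Let $k$ be a pair and let $x\in W_k$. Then $x$ lies in no other $W_l$. By (10),
$$|u_k-v_k|\le|f-g|+\sqrt{(f+g)\,\xi}.$$
Since $u_k+v_k\ge(f+g)/2$ at $x$, we get $D_k\le4\zeta$ on $W_k$. The integrals of the $D_k$ outside their sets $W_k$ sum to at most $\int\xi$. Therefore
$$\sum_{\text{pairs }k}\int D_k\le5\int\zeta.\tag{11}$$

**Step 4: unpaired components.** Let $i$ be resolved and unpaired. Form the sets $G_j$ of Lemma 1 from the polynomials $q_{ij}$, with $j$ ranging over the resolved components of $Q$, and let $G$ be their union. Since $i$ has no partner, Lemma 1 gives $\gamma_i(G)<7/8$. We show that
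$$A_i\cap\{\zeta\le\theta^2f\}\subseteq G.\tag{12}$$

Fix $x$ in the set on the left. From $(f-g)^2\le\theta^2f(f+g)$ we get $g\le2f$, and then $|f-g|\le2\theta f$. Likewise, the right side of (10) is at most $2\theta f$. The triple of $i$ has $x\in W_k$, so $\sum_{k:\,x\notin W_k}u_k\le f-f_i\le\theta f$. Hence
$$\sum_{k:\ x\notin W_k}v_k\le3\theta f .$$

As $g\ge(1-2\theta)f>3\theta f$, some triple with $v_k=g_j$ has $x\in W_k$. This $j$ is resolved, and it is unique because the sets $B_j$ are disjoint. Thus
$$(1-5\theta)f\le g_j\le(1+2\theta)f,\qquad g_l\le3\theta f\quad(l\ne j).$$
Since $(1-\theta)f\le f_i\le f$, we get $|q_{ij}(x)|\le10\theta=\tau$ and $q_{il}(x)\le-1$ for $l\ne j$. This proves (12).

By (7) and (12), $\gamma_i(A_i\cap\{\zeta>\theta^2f\})\ge1/8-\kappa\ge1/16$. It follows that
$$\int_{A_i}\zeta\ge\theta^2\pi_i/16 .$$
The sets $A_i$ are disjoint, so the resolved unpaired components of $P$ have total weight at most $16\theta^{-2}\int\zeta$. The construction is symmetric in $P$ and $Q$, so the same holds for $Q$.

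**Step 5: absorption.** Let $C_2=5+32\theta^{-2}$, which does not depend on $\omega_0$. By (11), Step 4 and (9),
$$T\le\bar b+C_2\int\zeta\le2C_2h^2(f,g)+(1+C_2)\,\bar b+C_1C_2\sqrt\eta\;T .$$
Fix $\omega_0$ so small that $\eta<1/2$ and $C_1C_2\sqrt\eta\le1/2$. Since $T\le2$ is finite, the last term can be moved to the left side. This proves the theorem. □

*Proof of Proposition 1.* We use the following result of Le Cam and Birgé [4]. Given a finite set $\mathcal L$ of densities and $m$ samples from any density $f$, one can select $\tilde f\in\mathcal L$ with
$$\mathbb E\,h^2(f,\tilde f)\lesssim\min_{g\in\mathcal L}h^2(f,g)+\frac{\log(2|\mathcal L|)}m.\tag{13}$$
We may assume that $n$ is large and $n\ge Kp^2$, since $h^2\le2$. We build $\mathcal L$ from the first $m=\lfloor n/2\rfloor$ samples and apply (13) to the rest.

A *candidate component* is the image of $\mathcal N(a,MM^T)$ under the map $u\mapsto x_0+\sum_{l=1}^pu_l(x_l-x_0)$. Here $x_0,\dots,x_p$ are affinely independent points among the first $m$ samples, $M$ is invertible, and all entries of $a$ and $M$ are multiples of $n^{-10}$ in $[-n^{10},n^{10}]$. Let $\mathcal L$ consist of $\mathcal N(0,I)$ and all mixtures of at most $K$ candidates whose weights are multiples of $n^{-2}$. Then $\log(2|\mathcal L|)\lesssim Kp^2\log n$.

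Condition on the labels. Suppose that component $i$ has at least $p+1$ of the first $m$ samples, and write its first $p+1$ as $x_l=\mu_i+\Sigma_i^{1/2}z_l$. Let $V$ have columns $z_l-z_0$, for $l=1,\dots,p$. The component is represented exactly by $a=-V^{-1}z_0$ and $M=V^{-1}$.

Each column of $V$ lies within $n^{-4}$ of the span of the others with probability at most $n^{-4}$. The reciprocals of these distances are the row norms of $V^{-1}$. Also, $\sum_l\|z_l\|^2\le n^6$ with probability at least $1-n^{-3}$. So with probability at least $1-2n^{-3}$,
$$\|V^{-1}\|_F\le n^5,\qquad\|V\|_F\le n^4,\qquad\|z_0\|\le n^3 .$$

On this event, round $a$ and $M$ to the grid. In the coordinates $z$, the resulting candidate has mean of norm at most $n^{-5}$ and covariance $(VM)(VM)^T$, with $\|VM-I\|_F\le n^{-5}$. By Pinsker's inequality, it is within $O(n^{-5})$ of the true component in $L^1$. This holds for all such components simultaneously with probability at least $1-2n^{-2}$.

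The remaining components have expected total weight
$$\sum_i\pi_i\Pr[\mathrm{Bin}(m,\pi_i)\le p]\le\frac{K(p+1)}{m+1},$$
by the identity $\pi\Pr[\mathrm{Bin}(m,\pi)=k]=\frac{k+1}{m+1}\Pr[\mathrm{Bin}(m+1,\pi)=k+1]$. Move their weight to any retained component and round the weights. If no component is retained, use $\mathcal N(0,I)$. Since $h^2$ is at most the $L^1$ distance, $\mathbb E\min_{g\in\mathcal L}h^2(f,g)\lesssim Kp/n$. Now apply (13). □

*Proof of Theorem 2.* Each overlap is continuous in the parameters wherever its weight is positive. So the objective (4) is upper semicontinuous, and its infimum is unchanged on a countable dense set of parameters. We choose $\hat P$ from such a set, which makes it measurable.

Let $\hat f$ be the density of $X$ under $\hat P$. Comparing with $P$ in (4) gives
$$h^2(\tilde f,\hat f)+b(\hat P)\le h^2(\tilde f,f)+b(P)+1/n .$$
By Theorem 3 and the triangle inequality for $h$,
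$$d^2(P,\hat P)\lesssim h^2(f,\tilde f)+b(P)+1/n .$$
Take expectations and apply Proposition 1. □

## B Clustering

### B.1 Lower Bound

*Proof of Theorem 4.* **The family.** Let $k=\lfloor p/2\rfloor$, $\rho^2=8L$ and $\varepsilon=\rho/k$. The assumptions ensure that $k$ is large and $k\ge90\rho^4$. Let $\mathcal B$ be the set of $k\times k$ sign matrices with operator norm at most $3\sqrt k$. For large $k$, it contains at least half of all sign matrices [9]. For $B\in\mathcal B$, put
$$N_B=\mathcal N(0,I+\Delta_B),\qquad\Delta_B=\varepsilon\begin{pmatrix}0&B\\B^T&0\end{pmatrix},$$
padded with zeros if $p$ is odd. Let $N_0=\mathcal N(0,I)$.

The nonzero eigenvalues of $\Delta_B$ come in pairs $\pm\lambda_a$, with $|\lambda_a|\le1/2$ and $\sum_a\lambda_a^2=\rho^2$. Therefore
$$\mathrm{KL}(N_B\|N_0)\le\rho^2,\qquad\int\sqrt{N_BN_0}=\prod_a\frac{(1-\lambda_a^2)^{1/4}}{(1-\lambda_a^2/4)^{1/2}}\le e^{-\rho^2/8}=e^{-L}.$$

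Take $m=\lfloor(K-1)/2\rfloor\ge K/4$ centers. At center $l$, place translates of $N_0$ and $N_{B_l}$, each of weight $w/(2m)$. Give weight $1-w$ to one further component. Within an isolated pair, the overlaps and the Bayes error are at most $e^{-L}/2$. So if all centers are far enough apart and $L\ge\log(1/\omega_0)$, then $b(P)=0$ and $\mathcal R^*\le we^{-L}$. Draw the $B_l$ independently and uniformly from $\mathcal B$.

**One set separates few alternatives.** For $S\subseteq\mathbb R^p$, let
$$\mathcal T(S)=\{B\in\mathcal B:\ N_0(S)-N_B(S)\ge1/2\}.$$
Suppose that $\mathcal T(S)$ contains a fraction $\nu>0$ of all sign matrices. The average of $N_B$ over $\mathcal T(S)$ is at total variation distance at least $1/2$ from $N_0$, so its $\chi^2$ divergence from $N_0$ is at least one. On the other hand,
$$\int\frac{N_BN_{B'}}{N_0}=\det(I-\varepsilon^2BB'^T)^{-1}\le\exp\big(\varepsilon^2\langle B,B'\rangle+\tfrac1{10}\big).$$
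Here we used $-\log\det(I-A)\le\operatorname{tr}A+\|A\|_F^2$ for $\|A\|_{\rm op}\le1/2$, together with $\|\varepsilon^2BB'^T\|_F^2\le9\rho^4/k$.

For independent uniform sign matrices, $\mathbb E\,e^{\lambda\varepsilon^2\langle B,B'\rangle}\le e^{\lambda^2\rho^4/(2k^2)}$. Take $\lambda=k^2/(2\rho^4)$. Averaging over $\mathcal T(S)^2$ and using Hölder's inequality with exponent $\lambda$ gives
$$2\le e^{1/10}\,e^{1/4}\,\nu^{-2/\lambda}.$$
Thus $\nu\le e^{-\lambda/6}$, and $\mathcal T(S)$ has prior probability at most $2e^{-\lambda/6}$.

**Fano's inequality.** Under the optimal permutation, let $e_l$ be the average of the two conditional errors at center $l$. Then $\mathcal R(\hat{\mathsf C})\ge(w/m)\sum_le_l$.

Translate center $l$ to the origin. Let $S_l$ be the unique cell of $\hat{\mathsf C}$ with $N_0(S_l)>1/2$, or the empty set if there is none. This set depends only on the rule. If $e_l<1/4$, then $S_l$ is the cell assigned to $N_0$, and $B_l\in\mathcal T(S_l)$.

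Given the other matrices, the mutual information between $B_l$ and the labeled sample is at most $nw\rho^2/(2m)$. This is at most $\lambda/24$ when $c$ is small. Fano's inequality gives
$$\Pr[B_l\in\mathcal T(S_l)]\le\frac{\lambda/24+\log2}{\lambda/6-\log2}\le\frac12 .$$
So $\mathbb E\,e_l\ge1/8$, and the error averaged over the prior is at least $w/8$. □

### B.2 Impossibility

*Proof of Theorem 5.* Let $\psi_v$ be the $\mathcal N(0,v)$ density on $\mathbb R$. Poisson summation gives, for every $t>0$,
$$\Big|\,t\sum_{l\in\mathbb Z}\psi_v(y-lt)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2v/t^2}.\tag{14}$$

**An approximate partition of unity.** Fix $a=\sqrt{2\pi}$ and $v=1/20$, and let
$$w(y)=1-0.9\,a\sum_{m\in\mathbb Z}\psi_{1-v}(y-ma).$$
With step $a$ and variance $1-v$, the right side of (14) is below $0.11$. Hence $0<w<1$. For small $\delta>0$, define *tall* and *flat* bumps by
$$t_m(y)=0.9\,a\,\psi_1(y-ma)\le0.9,\qquad\quad u_l(y)=\delta\,w(l\delta)\,\psi_v(y-l\delta)\le2\delta .$$

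As a function of $z$, the product $\psi_{1-v}(z-ma)\psi_v(y-z)$ equals $\psi_1(y-ma)$ times a normal density of variance $v(1-v)$. Applying (14) with step $\delta$ to this density and to $\psi_v$ gives, uniformly in $y$,
$$\sum_mt_m(y)+\sum_lu_l(y)=1+O(e^{-c/\delta^2}).$$

**The mixtures.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, with density $\varphi$. For $s\in(0,1)$, evaluate each bump at $x_1/s$ and multiply by $\varphi(x)$. Each product is a weighted Gaussian density. The tall ones have masses $0.9\,as\,\psi_{1+s^2}(mas)$, and the flat ones have masses at most $\delta s\,\psi_{1+vs^2}(l\delta s)$.

Keep only the bumps whose center $y_0$ satisfies $|sy_0|\le1/\delta$. At most $5/(s\delta^2)$ remain, and the discarded mass is $O(e^{-c/\delta^2})$. Normalizing gives a mixture $P_s$ whose density satisfies
$$\|f-\varphi\|_1\lesssim e^{-c/\delta^2}.\tag{15}$$

The Bayes accuracy of $P_s$ is at least $\int\max_mt_m(x_1/s)\,d\gamma-O(e^{-c/\delta^2})$. As $s\to0$, the integral tends to the mean of the periodic function $\max_mt_m$, which is
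$$0.9\,\big(2\Phi(a/2)-1\big)>0.71 .$$
So $P_s$ has Bayes error at most $0.295$ when $s$ and $\delta$ are small.

**No rule serves many scales.** Fix a clustering rule, an assignment of its cells to the components of $P_s$, and a small $\eta>0$. We bound the mass that is labeled correctly.

Each flat component has density at most $3\delta\varphi$, and the cells are disjoint. So the flat components contribute at most $3\delta$ in total.

Each tall component has density at most $\varphi$ and weight $\pi_m\le s$, and $\sum_m\sqrt{\pi_m}\lesssim s^{-1/2}$. If it is assigned the cell $S$, it contributes at most $\min\{\pi_m,\gamma(S)\}$. There are three cases.

- Cells with $\gamma(S)>s/\eta$ number at most $\eta/s$, so they contribute at most $\eta$.
- Cells with $\gamma(S)<\eta s$ contribute at most $\sum_m\sqrt{\pi_m\eta s}\lesssim\sqrt\eta$.
- Cells with $\gamma(S)\in[\eta s,s/\eta]$ contribute at most their total $\gamma$-measure.

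Take $s_k=\eta^{3k}$ for $k=1,\dots,N$. The intervals $[\eta s_k,s_k/\eta]$ are disjoint, so each cell falls in the third case for at most one $k$. Hence every fixed rule $\mathsf C$ satisfies
$$\frac1N\sum_{k=1}^N\big(1-\mathcal R_{P_{s_k}}(\mathsf C)\big)\le\frac1N+C\sqrt\eta+3\delta.\tag{16}$$

**Choice of parameters.** Choose $N$ large and $\eta$ small, depending only on $\epsilon$, and put $\delta^2=5/(s_N(K-1))$. For $K\ge K_\epsilon$, each $P_{s_k}$ has at most $K-1$ components and Bayes error at most $0.295$. The right side of (16) is then at most $\epsilon/2$, and the bound in (15) is exponentially small in $K$.

Finally, let $\alpha=10r/3\le1$. Mix $P_{s_k}$, with weight $\alpha$, and one more Gaussian, with weight $1-\alpha$. Use the same extra Gaussian for every $k$, placed far enough away that all $N$ mixtures have Bayes error at most $0.3\alpha=r$. In the $k$-th mixture, any rule has error at least $\alpha\,\mathcal R_{P_{s_k}}(\mathsf C)$.

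By (15), for $n\le e^{c_\epsilon K}$ the $N$ laws of the unlabeled sample are all within total variation distance $\epsilon/2$ of one common law. Apply (16) to the rule trained under that common law. The expected error, averaged over $k$, is then at least $\alpha(1-\epsilon)$, so this bound holds for at least one $k$. □
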